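\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vl}{\boldsymbol{l}}
\newcommand{\vj}{\boldsymbol{j}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ks}{\mathcal{K}^r_{\mathrm{sym}}}
\newcommand{\Cs}{\mathcal{C}^r_{\mathrm{sym}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{Sharp Dimension Dependence in Neural Network Approximation and Learning of Smooth Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
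We determine how much of the curse of dimensionality is removed by permutation symmetry. Consider the symmetric functions of $d$ particles in $[0,1]^s$ whose mixed derivatives, of order at most $r$ in each particle, are bounded by one. We prove that the smallest ReLU networks approximating this class uniformly to accuracy $\eps$ have $\exp(\Theta(d^{s/(r+s)}+\log(1/\eps)))$ parameters. Without symmetry, $e^{cd}$ parameters are needed. If only the derivatives of total order at most $r$ are bounded, the size at fixed accuracy is subexponential in $d$ if and only if $r>s$. For regression over the first class, the dimension enters the sample complexity through the factor $\exp(\Theta(d^{s/(r+s)}))$ for arbitrary input distributions, and through $\exp(\Theta(d^{s/(2r+s)}))$ for independent, identically distributed particles. The main tool is a representation of a finitely smooth symmetric function as a power series in sum-pooled features, with coefficient bounds independent of $d$.
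\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks how many parameters, and how many samples, are needed to approximate a smooth symmetric function of many particles. A function $f(x_1,\dots,x_d)$ of $d$ points $x_i\in[0,1]^s$ is \emph{symmetric} if relabelling the points leaves its value unchanged. Bosonic wave functions, energies of identical atoms and functions of point clouds have this property, and architectures such as Deep Sets \cite{zaheer} build it in. Smoothness alone does not overcome the dimension: uniform approximation has exponential cost even when every partial derivative is bounded by one \cite{nw}. The question is whether symmetry changes this, and by how much.

Several partial answers are known. Han et al.\ \cite{han} treat functions with bounded gradient and obtain bounds that are exponential in $d$. Siegel et al.\ \cite{siegel} show that, for H\"older exponents at most one, Deep Sets attain the same rates as unconstrained networks. They leave higher smoothness open, and point out that asymptotic rates may be too coarse to reveal a benefit of symmetry. For rates under mixed smoothness in fixed dimension, see \cite{bg,yangfan}. Weimar \cite{weimar} studies tractability on unit balls of symmetric tensor product Hilbert spaces, where the problem reduces to counting eigenvalues. Bachmayr et al.\ \cite{bachmayr} use integer partitions to obtain subexponential upper bounds for symmetric polynomial approximation, assuming exponentially decaying expansions.

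Our starting point is the work of Lu, Mao, Xu and Yang \cite{lu} on symmetric Korobov functions with $s=1$ and zero boundary values. They construct ReLU networks with $W$ parameters and energy error $O(d^3(5/6)^d\,W^{-1}\log W)\,|f|_{2,2}$, where $|f|_{2,2}=\|\partial_1^2\cdots\partial_d^2f\|_{L^2}$. Two exponential costs remain there. The construction uses $2^{d-1}$ blocks for each basis function. Moreover, a sine expansion gives $\|\nabla f\|_{L^2}\le\sqrt d\,\pi^{1-2d}|f|_{2,2}$, so the seminorm is exponentially large for every target of unit energy.

We work with supremum-norm bounds on the derivatives, so that the classes contain targets of size one in every dimension. For Korobov classes the cost turns out to be a stretched exponential, and we find its exact exponent. For the smoothness considered in \cite{lu}, the cost is $\exp(\Theta(d^{1/3}))$. We also find the smoothness threshold at which symmetry breaks the curse for the classical spaces $C^r$, and the exact exponents for learning. To our knowledge, neither the upper nor the lower bounds were known for these classes.

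\subsection{Notations}

\textbf{1}. Throughout, $r,s\ge1$ and $d\ge2$ are integers, $Q=[0,1]^s$, $\Omega=Q^d$, and $t_+=\max\{t,0\}$. We fix $A_0\ge1$ and $\eta>0$. Positive constants $c,C,c_0,C_0,\dots$ depend only on $r,s,A_0,\eta$. The values of $c$ and $C$ may change from line to line, and constant factors are often absorbed into $d^{\pm C}$.

\textbf{2}. We put $\|g\|_{W^{0,\infty}}=\|g\|_\infty$ and $\|g\|_{W^{1,\infty}}=\|g\|_\infty+\max_l\|\partial_lg\|_\infty$. Both norms are submultiplicative.

\textbf{3}. In a \emph{ReLU network}, each hidden unit applies $t\mapsto t_+$ to an affine combination of inputs and earlier units, and the outputs are such affine combinations. The \emph{size} is the number of nonzero weights and biases. The \emph{depth} is the length of the longest path.

\textbf{4}. A \emph{Deep Sets network} is a function $\Phi_{\rm out}(\sum_i\Phi_{\rm in}(x_i))$, where $\Phi_{\rm in}$ and $\Phi_{\rm out}$ are ReLU networks. Its size counts all $d$ copies of $\Phi_{\rm in}$. It is symmetric, and a ReLU network applied to several Deep Sets networks is again a Deep Sets network.

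\subsection{Structure of the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:tools} collects a multilevel expansion and two network constructions. Section~\ref{sec:structure} contains the two structural facts about symmetric functions on which the network upper bounds rest. The approximation theorems are proved in Section~\ref{sec:approx} and the generalization theorem in Section~\ref{sec:learn}.

\section{Set-up and main results}\label{sec:main}

For $\va=(\alpha_1,\dots,\alpha_d)$ with $\alpha_i\in\mathbb N_0^s$, write $D^{\va}=D_{x_1}^{\alpha_1}\cdots D_{x_d}^{\alpha_d}$ and $|\va|=\sum_i|\alpha_i|$. Let $\#\va$ be the number of $i$ with $\alpha_i\ne0$.

\begin{definition}
For $A>0$, the Korobov class and the isotropic class are
\begin{align*}
\mathcal K^r(A)&=\{f:\Omega\to\R \mid \|D^{\va}f\|_\infty\le A^{\#\va}\text{ whenever }\max\nolimits_i|\alpha_i|\le r\},\\
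\mathcal C^r&=\{f:\Omega\to\R \mid \|D^{\va}f\|_\infty\le 1\text{ whenever }|\va|\le r\}.
\end{align*}
The listed derivatives are required to be continuous. The symmetric members form the classes $\Ks(A)$ and $\Cs$. For a class $\mathcal F$, let $W_k(\mathcal F,\eps)$ be the least $W$ such that every $f\in\mathcal F$ is within $\eps$, in $W^{k,\infty}(\Omega)$, of a ReLU network of size at most $W$.
\end{definition}

The choice $A=1$ gives the unit ball of bounded mixed derivatives. For $A>1$ the highest mixed derivatives may be as large as $A^d$. Small $A$ describes weak interactions: the average of a symmetric $b$-particle kernel from $\mathcal K^r(1)$ over all $b$-subsets of the particles lies in $\Ks(b/d)$. Thus $Ad$ acts as an effective body order.

\paragraph{\textbf{Approximation}} Our first theorem holds simultaneously in $d$, $A$ and $\eps$.

\begin{theorem}[Symmetric Korobov functions]\label{thm:korobov}
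Let $k\in\{0,1\}$ with $k<r$, let $1/d\le A\le A_0$ and $0<\eps\le1/2$, and put
\[
K=(Ad)^{s/(r+s)}.
\]
\emph{(i) Upper bound.} There are Deep Sets networks $\Phi_1,\dots,\Phi_N$, of depth at most $C(K+\log(d/\eps))^3$ and total size at most
\[
d^{C}e^{CK}\eps^{-\frac{s}{r-k}-\eta},
\]
such that every $f\in\Ks(A)$ is within $\eps$ of their linear span in $W^{k,\infty}(\Omega)$.

\smallskip\noindent
\emph{(ii) Lower bound.} Suppose that every $f\in\Ks(A)$ is within $\eps$, in $W^{k,\infty}(\Omega)$, of some ReLU network of size at most $W$ and depth at most $L$. The networks need not be symmetric, and their weights are unrestricted. Then
\[
W\min\{W,\,L\log(2W)\}\ \ge\ d^{-C}e^{cK}\eps^{-\frac{s}{r-k}}.
\]
\end{theorem}

Taking logarithms gives the following.

\begin{corollary}\label{cor}
For fixed $A$, with implied constants that may also depend on $A$,
\[
1+\log W_k(\Ks(A),\eps)\ \asymp\ d^{s/(r+s)}+\log(1/\eps)\qquad(d\ge1/A,\ 0<\eps\le1/2).
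\]
For $A=A(d)\in[1/d,A_0]$, the size $W_k(\Ks(A),\eps)$ is bounded by a polynomial in $d$ and $1/\eps$ if and only if $Ad=O((\log d)^{1+r/s})$.
\end{corollary}

\begin{remark}\label{rem:variants}
Without symmetry, $\log W_0(\mathcal K^r(A),1/2)\ge cAd-C\log d$. Also, if $A$ exceeds a constant depending on $r$ and $s$, then Theorem~\ref{thm:korobov}(ii) holds already for the functions that vanish on $\partial\Omega$. Both statements are proved in Section~\ref{sec:lower}.
\end{remark}

For $s=1$, $r=2$ and $k=1$, Theorem~\ref{thm:korobov} gives $H^1$ error $\eps$ with $\exp(Cd^{1/3})\,\eps^{-1-\eta}$ parameters. Up to $\eta$, this is the rate of \cite{lu}, now without the threshold $2^{d-1}$ and without the factor $|f|_{2,2}$, which our hypothesis allows to be exponentially large. In exchange, we assume $L^\infty$ rather than $L^2$ bounds on the derivatives. By part (ii), the exponent $1/3$ cannot be lowered. The power of $\eps$ is optimal up to $\eta$ at the depth used in part (i). For unrestricted depth, the theorem determines this power only up to a factor of two.

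Symmetry can break the curse even without mixed smoothness.

\begin{theorem}[Symmetric $C^r$ functions]\label{thm:iso}
For $0<\eps\le1/2$,
\[
c\min\{d,(d/\eps)^{s/r}\}-C\ \le\ \log W_0(\Cs,\eps)\ \le\ C(d/\eps)^{s/r}\log(d/\eps).
\]
The upper bound is attained by a Deep Sets network $\sum_pf(\vy_p)\chi_p$, where the points $\vy_p$ and the networks $\chi_p$ do not depend on $f$. In particular, for each fixed $\eps$, we have $W_0(\Cs,\eps)=e^{o(d)}$ if and only if $r>s$.
\end{theorem}

Exponential bounds such as those of \cite{han} are therefore unavoidable with one derivative. For scalar particles, a second derivative already lowers the cost at fixed accuracy to $\exp(O(\sqrt d\log d))$. We do not know whether the logarithm is necessary.

The proof of Theorem~\ref{thm:korobov} rests on a smooth form of the Deep Sets representation. When a symmetric function is written in terms of finitely many power sums, the outer function can be less regular than $f$ \cite{chen}. We show that with multilevel features, and with the numbers of particles in a few coarse cells fixed, the outer function can be taken to be entire. Its derivatives of order $m$ are at most $(CA)^m$ at every configuration (Proposition~\ref{prop:series}). About $e^{CK}$ Taylor expansions then cover the whole configuration space. Theorem~\ref{thm:iso} uses a different fact: rearranging $n$ particles in a cube of side $h$, while preserving their moments of order less than $r$, changes $f$ by only $O(nh^r)$ (Proposition~\ref{prop:moments}).

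\paragraph{\textbf{Generalization}} Let $(X_j,Y_j)$, $j=1,\dots,M$, be independent copies of a pair $(X,Y)$ with $X\sim\mu$, $|Y|\le1$ and $\mathbb E[Y\mid X]=f(X)$. For a family $\mathcal P$ of probability measures on $\Omega$, define
\[
\mathcal E_M(\mathcal P)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|_{L^2(\mu)}^2 .
\]
The infimum is over all estimators, and the supremum is over all such laws with $\mu\in\mathcal P$ and $f\in\Ks(A)$. Let $\mathcal P_1$ consist of all probability measures on $\Omega$, and let $\mathcal P_2$ consist of the product measures $\mu_0^{\otimes d}$.

\begin{theorem}\label{thm:learn}
Let $1/d\le A\le A_0$, and put $K_1=(Ad)^{s/(r+s)}$ and $K_2=(A^2d)^{s/(2r+s)}$. For $i=1,2$ and all $M\ge1$,
\[
d^{-C}\min\Bigl\{1,\ e^{cK_i}M^{-\frac{2r}{2r+s}}\Bigr\}\ \le\ \mathcal E_M(\mathcal P_i)\ \le\ d^{C}e^{CK_i}M^{-\frac{2r}{2r+s}+\eta}.
\]
The upper bounds are attained by truncated least squares, over the span of the networks in Theorem~\ref{thm:korobov} for $i=1$, and over a symmetric sparse grid space for $i=2$. The lower bound for $i=2$ holds already for the uniform distribution.
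\end{theorem}

For example, let $s=1$, $r=2$ and $A=1$, and let $a$ be a large constant. Reaching risk $d^{-a}$ takes $\exp(\Theta(d^{1/3}))$ samples if the particles may be dependent, and $\exp(\Theta(d^{1/5}))$ samples if they are independent and identically distributed.

\section{Multilevel approximation and network building blocks}\label{sec:tools}

Local Taylor polynomials, partitions of unity and shifted grids are standard in network approximation \cite{yarotsky17,yarotsky18}. We record the versions we need.

For $j\ge0$ and $v\in\{0,\dots,2^j\}^s$, let $\theta_{j,v}(x)=\prod_{l=1}^s(1-|2^jx^{(l)}-v^{(l)}|)_+$, where superscripts denote coordinates. For each $j$, these functions sum to one on $Q$. The \emph{features of level $j$} are
\[
\psi_\lambda(x)=2^{-jr}\,\theta_{j,v}(x)\,\theta_{j-1,v'}(x)\,(2^jx-v)^\alpha,\qquad\lambda=(j,v,v',\alpha),
\]
where $|\alpha|<r$ and $\theta_{j,v}\theta_{j-1,v'}\not\equiv0$ on $Q$. For $j=0$, the factor $\theta_{j-1,v'}$ is omitted. Their index set $\Lambda_j$ satisfies, almost everywhere on $Q$ in the case of the gradients,
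\begin{equation}\label{eq:features}
|\Lambda_j|\le C2^{js},\qquad\sum_{\lambda\in\Lambda_j}|\psi_\lambda|\le C2^{-jr},\qquad\sum_{\lambda\in\Lambda_j}|\nabla\psi_\lambda|\le C2^{-j(r-1)}.
\end{equation}

\begin{lemma}\label{lem:multilevel}
Let $\ell$ be a $C^{r-1}$ map from $Q$ to a Banach space. Suppose that its derivatives of orders $0,\dots,r-1$ are bounded by $H$ and are $H$-Lipschitz. Then $\ell=\sum_\lambda g_\lambda\psi_\lambda$ with coefficients satisfying $\|g_\lambda\|\le CH$.
\end{lemma}

\begin{proof}
Let $T_{j,v}$ be the Taylor polynomial of degree $r-1$ at $2^{-j}v$. It is within $CH2^{-jr}$ of $\ell$ on $Q\cap\operatorname{supp}\theta_{j,v}$. Hence $\ell_j=\sum_v\theta_{j,v}T_{j,v}$ tends to $\ell$, and
\[
\ell_j-\ell_{j-1}=\sum_{v,v'}\theta_{j,v}\theta_{j-1,v'}(T_{j,v}-T_{j-1,v'}).
\]
In each nonzero term, the polynomial in parentheses has norm at most $CH2^{-jr}$ on a cube of side $2^{-j}$ with vertex $2^{-j}v$. By polynomial interpolation, its coefficients in the basis $(2^jx-v)^\alpha$ satisfy the same bound with a larger $C$. Sum over $j$ and add $\ell_0$.
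\end{proof}

\begin{lemma}\label{lem:product}
Let $R\ge2$ and $0<\delta<1$. Let $g_1,\dots,g_m$ be functions on a cube with $\|g_l\|_{W^{1,\infty}}\le R$, and suppose that $\|\tilde g_l-g_l\|_{W^{1,\infty}}\le\delta/(2m(R+1)^m)$. There is a ReLU network $\Pi$ of size at most $Cm\log(R^m/\delta)$ such that
\[
\|\Pi(\tilde g_1,\dots,\tilde g_m)-g_1\cdots g_m\|_{W^{1,\infty}}\le\delta .
\]
\end{lemma}

\begin{proof}
By \cite[Proposition 2.6]{osz}, for $R'\ge1$ and $0<\delta'<1$, a network of size at most $C(1+m\log(mR'^m/\delta'))$ approximates $t_1\cdots t_m$ and its first partial derivatives to accuracy $\delta'$ on $[-R',R']^m$. Take $R'=R+1$ and $\delta'=\delta/(2+2mR')$. The error function is $\delta'$-Lipschitz for the $\ell^1$ norm, so its composition with $(\tilde g_l)$ has $W^{1,\infty}$ norm at most $\delta/2$. Telescoping gives $\|\prod\tilde g_l-\prod g_l\|_{W^{1,\infty}}\le\delta/2$.
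\end{proof}

The \emph{grid} $\G$ of mesh $h\le1$ and offset $t$ is the family of cubes $(t,\dots,t)+hv+[0,h)^s$, $v\in\mathbb Z^s$, that meet $Q$. It has at most $(3/h)^s$ cells. We write $n_B(\vx)=\#\{i:x_i\in B\}$ and $n_\G=(n_B)_{B\in\G}$. Put $\delta_0=h/(4(sd+1))$, and define
\[
\zeta_B(x)=\min\{1,\operatorname{dist}(x,\R^s\setminus B)/\delta_0\},\qquad
\zeta'_B(x)=\min\{1,(\operatorname{dist}(x,\R^s\setminus B)/\delta_0-1)_+\}.
\]
Both are ReLU networks of size at most $C$.

\begin{lemma}[Symmetric partition of unity]\label{lem:pou}
Let each of $\xi_1,\dots,\xi_m$ be a product of at most $C$ ReLU networks on $Q$, each of size at most $C$ and $W^{1,\infty}$ norm at most $R$, where $R\ge2$. Put
\[
Z_\G(\vx)=\Bigl(\sum_{i:\,x_i\in B}\xi_l(x_i)\Bigr)_{B\in\G,\ l\le m}.
\]
Suppose that, for every grid $\G$ of mesh $h$, the domain $\Omega$ is a union of at most $P$ sets, on each of which $n_\G$ is constant and the range of $Z_\G$ has $\ell^1$ diameter at most one. Let $T=d(m+1)PR/h$.

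Then there are at most $(sd+1)P$ Deep Sets networks $\chi_p\ge0$ with $\sum_p\chi_p=1$ on $\Omega$. Their sizes and $W^{1,\infty}$ norms are at most $T^C$, and their depths are at most $C\log T$. For each $p$ there are a grid $\G=\G_p$, a point $\vy_p$ and a relatively open set $U_p\supset\{\chi_p>0\}$ such that, for $\vx\in U_p$,
\begin{equation}\label{eq:patch}
n_\G(\vx)=n_\G(\vy_p),\qquad\|Z_\G(\vx)-Z_\G(\vy_p)\|_1\le4,\qquad\zeta_B(x_i)=\mathbf 1_B(x_i)\quad\text{for all }i\text{ and }B\in\G.
\end{equation}
\end{lemma}

\begin{proof}
Use the $sd+1$ offsets $t=4\delta_0l$, $l=0,\dots,sd$. The open $2\delta_0$-neighbourhoods of the sets $t+h\mathbb Z$ are disjoint, and $\vx$ has only $sd$ coordinates. So for every $\vx$ there is a \emph{good} grid, for which all particles are at distance at least $2\delta_0$ from the cell walls.

For each of these grids, choose one point $\vy_p$ in each nonempty set of its cover. By Lemma~\ref{lem:product}, there is a Deep Sets network $\tilde Z_\G$ within $\ell^1$ distance one of $(\sum_i\zeta_B(x_i)\xi_l(x_i))_{B,l}$, with size and $W^{1,\infty}$ norm at most $T^C$ and depth at most $C\log T$. Define
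\[
g_p(\vx)=\Bigl(1-\sum_{B\in\G}\Bigl|\sum_i\zeta_B'(x_i)-n_B(\vy_p)\Bigr|-\bigl(\|\tilde Z_\G(\vx)-Z_\G(\vy_p)\|_1-2\bigr)_+\Bigr)_+,\qquad U_p=\{g_p>0\}.
\]
For every $\vx$, a good grid provides an index $p$ with $g_p(\vx)=1$.

If $g_p(\vx)>0$, then each cell $B$ contains at least $n_B(\vy_p)$ particles with $\zeta'_B(x_i)>0$. These numbers add up to $d$, so this accounts for all particles. This proves the first and third assertions of \eqref{eq:patch}, and the second follows from $\|\tilde Z_\G(\vx)-Z_\G(\vy_p)\|_1<3$. Finally, enumerate the indices and set
\[
\chi_p=\min\Bigl\{1,\sum_{p'\le p}g_{p'}\Bigr\}-\min\Bigl\{1,\sum_{p'<p}g_{p'}\Bigr\}.
\]
Then $0\le\chi_p\le g_p$, the sum telescopes to one, and the bounds on size, norm and depth follow from these formulas.
\end{proof}

\section{The structure of smooth symmetric functions}\label{sec:structure}

\subsection{A power series in pooled features}

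Let $\G$ be a grid of mesh $h_0=1/(8sA_0)$, so that $|\G|\le C$. For $\gamma=(B,\lambda)$, define
\[
z_\gamma(\vx)=\sum_{i:\,x_i\in B}\psi_\lambda(x_i).
\]
The level of $\gamma$ is the level of $\lambda$. By \eqref{eq:features}, the coordinates of level $j$ have $\ell^1$ norm at most $Cd2^{-jr}$. Below, $\nu=(\nu_\gamma)$ ranges over the finitely supported multi-indices.

\begin{proposition}\label{prop:series}
Let $0<A\le A_0$, $f\in\Ks(A)$ and $\vy\in\Omega$. There are numbers $a_\nu$ with $|a_\nu|\le(C_0A)^{|\nu|}$ such that
\[
f(\vx)=\sum_\nu\frac{a_\nu}{\nu!}\bigl(z(\vx)-z(\vy)\bigr)^\nu\qquad\text{whenever }n_\G(\vx)=n_\G(\vy).
\]
\end{proposition}

We use the identity $\prod_i(1+u_i)=\exp\sum_i\log(1+u_i)$, which also underlies Newton's formulas, in an algebra generated by differences of point evaluations. The main point is Step~2, which avoids a loss that would be exponential in $d$.

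\begin{proof}
Write $n_B=n_B(\vy)$, and fix an anchor $o_B\in B\cap Q$ in each cell.

\emph{Step 1: the algebra.} Let $\D$ be the space of linear functionals $u$ on $C^r(Q)$ for which
\[
|u|_\D=\sup\{|u(g)|:\ \|D^\alpha g\|_\infty\le A\text{ for }1\le|\alpha|\le r\}
\]
is finite. By the Hahn--Banach and Riesz theorems, $u(g)=\sum_{1\le|\alpha|\le r}\int D^\alpha g\,\mathrm d\mu_\alpha$ for signed measures whose total variations add up to $|u|_\D/A$. The point evaluations satisfy $|\delta_x-\delta_{x'}|_\D\le A|x-x'|_1$.

For $u_1,\dots,u_d$ in the span of $\D$ and the point evaluations, let $[u_1,\dots,u_d]$ be the result of applying $u_i$ to $f$ in the variable $x_i$, for every $i$. By Fubini's theorem this is a well-defined multilinear form. It is symmetric because $f$ is. The derivative bounds on $f$ give
\begin{equation}\label{eq:bracket}
\bigl|[u_1,\dots,u_m,\delta_{x_{m+1}},\dots,\delta_{x_d}]\bigr|\le|u_1|_\D\cdots|u_m|_\D\qquad(u_1,\dots,u_m\in\D).
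\end{equation}

Take a copy $\D_B$ of $\D$ for each cell, and form the symmetric algebra of $\bigoplus_B\D_B$. A \emph{monomial} is a product $u_1\cdots u_m$, $m\ge0$, in which each factor lies in one of the $\D_B$. Its weight is $\prod_l(2|u_l|_\D)$. Let $\|a\|$ be the infimum of $\sum_i|t_i|\operatorname{weight}(a_i)$ over all representations $a=\sum_it_ia_i$ by monomials. This seminorm is submultiplicative. Dividing by its null space and completing gives a commutative unital Banach algebra $\A$.

Define a linear functional $\mathcal L$ on the symmetric algebra as follows. Let a monomial have $m_B$ factors from $\D_B$. If $m_B>n_B$ for some $B$, its value is zero. Otherwise, its value is the bracket whose entries are its factors together with $n_B-m_B$ copies of $\delta_{o_B}$ for every $B$. Multilinearity and symmetry make this well defined. By \eqref{eq:bracket}, $\mathcal L$ extends to $\A$ with norm at most one.

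Choose smooth cutoffs $0\le\kappa_B\le1$ that equal one for $|x-o_B|_\infty\le h_0$ and vanish for $|x-o_B|_\infty\ge2h_0$, with derivatives up to order $r$ bounded by $C$. Put
\[
u_B(x)=\kappa_B(x)(\delta_x-\delta_{o_B})\in\D_B,\qquad E(\vx)=\prod_B\ \prod_{i:\,x_i\in B}\bigl(1+u_B(x_i)\bigr).
\]
Then $|u_B(x)|_\D\le2sh_0A\le1/4$ on $Q$. For $x\in B\cap Q$ we have $\delta_x=\delta_{o_B}+u_B(x)$. Expanding the bracket therefore gives
\begin{equation}\label{eq:fLE}
f(\vx)=\mathcal L(E(\vx))\qquad\text{if }n_\G(\vx)=n_\G(\vy).
\end{equation}

\emph{Step 2: a bound independent of $d$.} We claim that
\begin{equation}\label{eq:key}
|\mathcal L(aE(\vy))|\le\|a\|\qquad\text{for all }a\in\A.
\end{equation}
By linearity and continuity, it suffices to bound the left side by the weight of $a$ when $a=u_1\cdots u_m$ is a monomial. We may assume that $m_B\le n_B$ for all $B$, since otherwise the left side is zero.

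Fix a cell with $m_B\ge1$, and list the elements $u_B(y_i)$, $y_i\in B$, as $v_1,\dots,v_{n_B}$. Multiply out $\prod_i(1+v_i)$ from left to right, stopping as soon as the summand $1$ has been chosen $m_B$ times. This gives
\[
\prod_{i=1}^{n_B}(1+v_i)=\sum_{l=0}^{n_B-m_B}\ \sum_{\substack{I\subset\{1,\dots,m_B+l-1\}\\|I|=l}}\ \prod_{i\in I}v_i\prod_{i>m_B+l}(1+v_i)\ +\ R_B .
\]
The remainder $R_B$ collects the choices that never stop. It is a sum of monomials of degree greater than $n_B-m_B$, so $\mathcal L$ vanishes on every multiple of $aR_B$. Each other term has exactly $n_B-m_B$ factors. In cells with $m_B=0$ we leave the product unexpanded.

Every surviving term of $aE(\vy)$ thus has exactly $n_B$ factors in cell $B$, for every $B$. As in \eqref{eq:fLE}, its value under $\mathcal L$ is a single bracket, in which each factor $1+v_i$ becomes a point evaluation. By \eqref{eq:bracket},
\[
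|\mathcal L(aE(\vy))|\le\prod_{i=1}^m|u_i|_\D\prod_{B:\,m_B\ge1}\ \sum_{l\ge0}\binom{m_B+l-1}{l}4^{-l}=\Bigl(\frac43\Bigr)^m\prod_{i=1}^m|u_i|_\D .
\]
This is at most the weight of $a$, which proves \eqref{eq:key}.

\emph{Step 3: logarithms.} By Taylor's formula, $x\mapsto\delta_x-\delta_{o_B}$ is a $C^{r-1}$ map into $\D$. Its derivatives of positive order are the functionals $g\mapsto D^\alpha g(x)$. Hence $u_B:Q\to\A$ satisfies the hypothesis of Lemma~\ref{lem:multilevel} with $H=CA$. Also $\|u_B(x)\|\le1/2$. On the ball of radius $1/2$ in $\A$, the power series $u\mapsto\log(1+u)$ vanishes at zero and has derivatives up to order $r$ bounded by $C$. By the chain rule and $A\le A_0$, Lemma~\ref{lem:multilevel} applies to $\log(1+u_B)$ with $H=CA$. Thus
\[
\log(1+u_B(x))=\sum_\lambda g_{(B,\lambda)}\psi_\lambda(x),\qquad\|g_{(B,\lambda)}\|\le C_0A .
\]
It follows that $E(\vx)=\exp(\sum_\gamma g_\gamma z_\gamma(\vx))$. With $w=z(\vx)-z(\vy)\in\ell^1$, we obtain the absolutely convergent series
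\[
E(\vx)=E(\vy)\exp\Bigl(\sum_\gamma g_\gamma w_\gamma\Bigr)=\sum_\nu\frac{w^\nu}{\nu!}\,g^\nu E(\vy).
\]
Apply $\mathcal L$, put $a_\nu=\mathcal L(g^\nu E(\vy))$, and use \eqref{eq:fLE} and \eqref{eq:key}.
\end{proof}

\subsection{Local moment matching}

Let $B=o+[0,h]^s\subset Q$. For $u\in B$, put $\pi(u)=(((u-o)/h)^\alpha)_{1\le|\alpha|<r}\in[0,1]^q$, where $q$ is the number of these multi-indices. For a tuple $\vx$ of points of $B$, put $\pi(\vx)=\sum_i\pi(x_i)$.

\begin{proposition}\label{prop:moments}
Let $g\in C^r(B^n)$ be symmetric, with all derivatives of total order at most $r$ bounded by one. Then
\[
|g(\vx)-g(\vy)|\le C\bigl(nh^r+|\pi(\vx)-\pi(\vy)|_\infty\bigr)\qquad(\vx,\vy\in B^n).
\]
\end{proposition}

A direct Taylor expansion has remainder of order $(nh)^r$. To obtain $nh^r$, we exchange one particle at a time and record the change of moments in a Taylor polynomial in $r$ other particles. We use the Steinitz lemma \cite{gs}: vectors in the unit ball of a $q$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $q$.

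\begin{proof}
For $r=1$ the moment term is absent and the claim is the mean value theorem. Let $r\ge2$. Since $|g|\le1$, we may assume that $|\pi(\vx)-\pi(\vy)|_\infty\le1$.

Give the variable $t_\alpha$ weight $|\alpha|$, and let $\mathcal H$ be the space of polynomials in $t\in\R^q$ of weighted degree less than $r$. It is invariant under translations. The map $P\mapsto P\circ\pi$ takes $\mathcal H$ onto the symmetric polynomials of degree less than $r$ in $m$ particles, and it is injective if $m\ge r-1$. Indeed, $\pi_{\alpha_1}(\vx)\cdots\pi_{\alpha_l}(\vx)$ equals the sum of $\pi_{\alpha_1}(x_{i_1})\cdots\pi_{\alpha_l}(x_{i_l})$ over distinct indices, plus sums of the same kind with fewer factors. These sums span the symmetric polynomials of degree less than $r$, and they are independent for $m\ge r-1$.

If $n\le r$, the Taylor polynomial of $g$ of degree $r-1$ at $(o,\dots,o)$ is symmetric. It therefore equals $P\circ\pi$ for some $P\in\mathcal H$ with coefficients bounded by $C$. The remainder is at most $Ch^r$, and the claim follows.

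Let $n>r$. For $w\in B^{n-r}$, represent the Taylor polynomial of $g(\cdot,w)$ in the first $r$ particles by $P_w\in\mathcal H$. For $w'\in B^{n-r-1}$, represent that of $g(\cdot,w')$ in the first $r+1$ particles by $R_{w'}\in\mathcal H$. All coefficients are bounded by $C$, and $P_w$ is symmetric in $w$. For $a\in B^r$ and $u\in B$, both $P_{(u,w')}(\pi(a))$ and $R_{w'}(\pi(a)+\pi(u))$ are within $Ch^r$ of $g(a,u,w')$. By injectivity, $P\mapsto\sup_{a\in B^r}|P(\pi(a))|$ is a norm on $\mathcal H$, and this norm does not depend on $B$. Hence the coefficients of $P_{(u,w')}-R_{w'}(\cdot+\pi(u))$ are at most $Ch^r$. Applying this to two points $u,v\in B$ gives
\begin{equation}\label{eq:exchange}
\bigl|P_{(u,w')}(t)-P_{(v,w')}\bigl(t+\pi(u)-\pi(v)\bigr)\bigr|\le Ch^r\qquad\text{for }|t|_\infty\le q+2r+1 .
\end{equation}

The vectors $\pi(x_i)-\pi(y_i)$, $i>r$, have norm at most one, and their sum $S$ has norm at most $r+1$. Append $r+1$ copies of $-S/(r+1)$, apply the Steinitz lemma, and delete the copies again. This orders the vectors so that all partial sums have norm at most $q+r+1$.

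Start with $w=(x_i)_{i>r}$ and $t=\sum_{i\le r}\pi(x_i)$, so that $P_w(t)$ is within $Ch^r$ of $g(\vx)$. In the order just found, replace $x_i$ by $y_i$ in $w$ and add $\pi(x_i)-\pi(y_i)$ to $t$. By \eqref{eq:exchange}, each step changes $P_w(t)$ by at most $Ch^r$. At the end,
\[
w=(y_i)_{i>r},\qquad t=\sum_{i\le r}\pi(y_i)+\pi(\vx)-\pi(\vy).
\]
Hence the final value of $P_w(t)$ is within $Ch^r+C|\pi(\vx)-\pi(\vy)|_\infty$ of $g(\vy)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:korobov} and \ref{thm:iso}}\label{sec:approx}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:korobov}(i)]
Let $J\ge0$ be the least integer with $2^{Js}\ge K$. Since $K\ge1$ and $K^{1+r/s}=Ad$,
\begin{equation}\label{eq:J}
2^{Js}\le CK,\qquad Ad\,2^{-Jr}\le K .
\end{equation}

\emph{Step 1: localization.} We apply Lemma~\ref{lem:pou} with $h=h_0$ and the functions $(A/K)\psi_\lambda$ of levels at most $J$. The part of $Z_\G$ of level $j$ lies in an $\ell^1$ ball of radius $C2^{(J-j)r}$ and dimension at most $C2^{js}$. By a volume comparison, this ball is covered by $\exp(C2^{js}(1+J-j))$ sets of diameter $2^{j-J-1}$. These diameters add up to less than one. Since $n_\G$ takes at most $d^C$ values, we can take
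\[
P\le d^C\exp\Bigl(C\sum_{j\le J}2^{js}(1+J-j)\Bigr)\le d^Ce^{CK}.
\]
So the number of networks $\chi_p$, their sizes and their $W^{1,\infty}$ norms are all at most $d^Ce^{CK}$.

\emph{Step 2: truncation.} We truncate to a weighted index set, as in the approximation of holomorphic maps of many variables \cite{cd}. Choose $0<\rho<r-k$ and $\vartheta>s$ with $\vartheta/\rho\le s/(r-k)+\eta/2$. Fix $p$ and work with the grid $\G_p$. For $\gamma=(B,\lambda)$ of level $j$, put
\[
\omega_\gamma=1+(j-J)_+,\qquad b_\gamma=C_0A\,2^{\rho\omega_\gamma},\qquad w_\gamma(\vx)=\sum_i\zeta_B(x_i)\psi_\lambda(x_i)-z_\gamma(\vy_p).
\]
On $U_p$ we have $w=z-z(\vy_p)$. By \eqref{eq:patch} for the levels $j\le J$, and by \eqref{eq:features} and \eqref{eq:J} for the others,
\begin{equation}\label{eq:bw}
\sum_\gamma b_\gamma|w_\gamma|\le CK+CK\sum_{j>J}2^{(\rho-r)(j-J)}\le CK\qquad\text{on }U_p .
\end{equation}
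For an integer $D\ge1$, let $I=\{\nu:\sum_\gamma\nu_\gamma\omega_\gamma\le D\}$. Define $T_p=\sum_{\nu\in I}a_\nu w^\nu/\nu!$, using the coefficients of Proposition~\ref{prop:series} at $\vy_p$. For $\nu\notin I$ we have $|a_\nu|\le2^{-\rho D}b^\nu$. Hence, on $U_p$,
\[
|f-T_p|\le2^{-\rho D}\exp\Bigl(\sum_\gamma b_\gamma|w_\gamma|\Bigr)\le2^{-\rho D}e^{CK}.
\]
If $k=1$, then $\rho<r-1$, and \eqref{eq:features} gives $\sum_\gamma b_\gamma|\partial_lw_\gamma|\le C$ almost everywhere on $U_p$. The termwise derivative of the tail is therefore absolutely bounded by
\[
2^{-\rho D}\exp\Bigl(\sum_\gamma b_\gamma|w_\gamma|\Bigr)\sum_\gamma b_\gamma|\partial_lw_\gamma|\le2^{-\rho D}e^{CK},
\]
and by dominated convergence it equals $\partial_l(f-T_p)$. Summing $\chi_p(f-T_p)$ over $p$, we obtain
\[
\Bigl\|f-\sum_p\chi_pT_p\Bigr\|_{W^{k,\infty}}\le d^Ce^{CK}2^{-\rho D}.
\]
Choose the least $D$ for which the right side is at most $\eps/2$. Then $D\le CS$, where $S=K+\log(d/\eps)$.

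\emph{Step 3: counting.} Since $\vartheta>s$, we have $\sum_\gamma2^{-\vartheta\omega_\gamma}\le C2^{Js}\le CK$. Therefore
\[
|I|\le2^{\vartheta D}\prod_\gamma\bigl(1-2^{-\vartheta\omega_\gamma}\bigr)^{-1}\le2^{\vartheta D}e^{CK}\le d^Ce^{CK}\eps^{-\vartheta/\rho}.
\]
The total number of functions $\chi_pw^\nu$ satisfies a bound of the same form. None of these functions depends on $f$.

\emph{Step 4: networks.} The number of these functions and their coefficients $|a_\nu|/\nu!$ are at most $e^{CS}$. It is therefore enough to approximate each of them to accuracy $e^{-C_1S}$ in $W^{1,\infty}$, with $C_1$ large. Each is a product of at most $D+1$ factors of norm at most $e^{CS}$. By Lemma~\ref{lem:product}, a network of size $CS^3$ achieves this accuracy once the factors are known to accuracy $e^{-CS^2}$.

The factor $\chi_p$ is already a network. Each $w_\gamma$ that occurs has level at most $J+D$, so $\zeta_B\psi_\lambda$ is a product of at most $C$ networks of size at most $C$ and norm at most $e^{CS}$. Lemma~\ref{lem:product} approximates it to the required accuracy with size $CS^2$. Thus each $\chi_pw^\nu$ is approximated by a Deep Sets network of depth at most $CS^3$ and size at most $d^Ce^{CK}S^3$. Since $S^3\le d^Ce^{CK}\eps^{-\eta/2}$, the result follows.
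\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:iso}]
Let $h=c_1(\eps/d)^{1/r}$ and $R=h^{-r}/(c_1\eps)$, with $c_1$ small. Apply Lemma~\ref{lem:pou} to the functions $Rx^\alpha$, $1\le|\alpha|<r$. The vectors $n_\G$ and $Z_\G$ have at most $Ch^{-s}$ coordinates, all in $[0,dR]$. Quantizing each coordinate with step $ch^s$ shows that we can take $\log P\le Ch^{-s}\log(d/\eps)$.

Let $\vx\in U_p$. After relabelling, $\vx$ and $\vy_p$ have the same indices in each cell. We pass from $\vx$ to $\vy_p$ one cell at a time. Each set $B\cap Q$ lies in a closed cube of side $h$ inside $Q$, to which Proposition~\ref{prop:moments} applies with the other particles fixed. Since the particle numbers agree, the differences of the scaled moments $\pi$ are linear combinations, with coefficients at most $Ch^{-r}$, of the differences of the moments $\sum_{x_i\in B}x_i^\alpha$, $1\le|\alpha|<r$. By \eqref{eq:patch},
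\[
|f(\vx)-f(\vy_p)|\le Cdh^r+Ch^{-r}/R\le\eps .
\]
Hence $\|f-\sum_pf(\vy_p)\chi_p\|_\infty\le\eps$. By Lemma~\ref{lem:pou}, the logarithm of the size of this network is at most $Ch^{-s}\log(d/\eps)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We follow the VC-dimension method of \cite{yarotsky17}. The work lies in constructing symmetric functions that realize many sign patterns.

\begin{lemma}\label{lem:vc}
Suppose that ReLU networks on $\Omega$ of size at most $W$ and depth at most $L$ realize all sign patterns on $n$ given functionals. Assume that the functionals are all of the form $\Phi\mapsto\Phi(\vx)$, or all of the form $\Phi\mapsto\Phi(\vx)-\Phi(\vx')$. Then
\[
n\le C\log(2d)\,W\min\{W,L\log(2W)\}.
\]
\end{lemma}

\begin{proof}
The difference $\Phi(\vx)-\Phi(\vx')$ is a network of size at most $2W$ in the input $(\vx,\vx')$. For each fixed architecture, the VC-dimension is at most $V=C\min\{W^2,WL\log(2W)\}$ \cite{bhlm}. After unused units are deleted, there are at most $(2W+2sd)^{CW}$ architectures. By Sauer's lemma, their union has VC-dimension at most $C(V+W\log(2W+2sd))$.
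\end{proof}

We also use the Gilbert--Varshamov argument. By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{\pm1\}^n$ has at most $2^ne^{-n/8}$ points. Greedy selection gives:
\begin{equation}\label{eq:gv}
\text{every }\Sigma\subset\{\pm1\}^n\text{ contains at least }2^{-n}e^{n/8}|\Sigma|\text{ points at mutual Hamming distance}\ \ge n/4 .
\end{equation}

Fix a smooth function $\varphi$ with compact support in $(0,1)^s$ that is odd about the centre of the cube and has $\max\varphi=1$. For a cube $B$, let $\varphi_B$ be its translated and dilated copy on $B$. For even $m,m'\ge2$, tile the half $\{x^{(1)}\le1/2\}$ of $Q$ by a family $\mathcal B$ of $q=m^s/2$ cubes of side $1/m$. Tile the other half by a family $\mathcal B'$ of cubes of side $1/m'$. We also allow $\mathcal B=\emptyset$ and $q=0$. Put
\[
\tau_m=c_0Am^{-r},\qquad t_B(\vx)=\tau_m\sum_i\varphi_B(x_i),\qquad t=(t_B)_{B\in\mathcal B},
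\]
where $c_0\le1/(4A_0)$ is small enough for the next lemma.

\begin{lemma}\label{lem:admissible}
Call a smooth $F:\R^q\to\R$ \emph{admissible} if $\|\partial^\nu F\|_\infty\le2^{|\nu|}$ for all $\nu\ge0$. If $F$ and $F_{B'}$, $B'\in\mathcal B'$, are admissible, then $F(t(\vx))$ and
\begin{equation}\label{eq:twoscale}
\frac{\tau_{m'}}d\sum_{i=1}^d\sum_{B'\in\mathcal B'}\varphi_{B'}(x_i)F_{B'}(t(\vx))
\end{equation}
belong to $\Ks(A)$.
\end{lemma}

\begin{proof}
Near a given point, the particle $x_i$ affects at most one coordinate $t_B$. For $\alpha_i\ne0$, the derivative $D_{x_i}^{\alpha_i}$ therefore acts on $F$ as an operator $\sum_{l=1}^{|\alpha_i|}\beta_l(x_i)\partial_B^l$, where $|\beta_l|\le C\tau_m^lm^r$. For small $c_0$ we have $\sum_l2^l|\beta_l|\le A$. The coefficients depend only on $x_i$, so the operators for different particles simply multiply. This gives $|D^{\va}(F\circ t)|\le A^{\#\va}$.

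In the $i$th summand of \eqref{eq:twoscale}, we may omit $x_i$ from $t(\vx)$, because the $\varphi_B$ and $\varphi_{B'}$ have disjoint supports. The functions $\tau_{m'}\varphi_{B'}$ have disjoint supports, are bounded by one, and have derivatives of orders $1,\dots,r$ bounded by $A$. So each of the $d$ summands lies in $\mathcal K^r(A)$, and so does their average. Symmetry is clear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:korobov}(ii)]
Choose the largest even $m$ with $(m^s/2)\lceil\pi/\tau_m\rceil\le d-1$, and take $q=0$ if there is none. The condition holds whenever $m^{r+s}\le cAd$, so $q\ge cK-C$.

For each $v\in\{0,\pi\}^q$, there is a configuration of $d-1$ particles in the first half of $Q$ with $t=v$. Indeed, by continuity $\lceil\pi/\tau_m\rceil$ particles in $B$ can produce $t_B=\pi$, and unused particles can be placed at the origin. For any signs $(\sigma_v)$, put
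\begin{equation}\label{eq:Fsigma}
F_\sigma(t)=\sum_{v\in\{0,\pi\}^q}\sigma_v\prod_{B\in\mathcal B}\frac{1+\cos(t_B-v_B)}2 .
\end{equation}
Then $F_\sigma(v)=\sigma_v$. For every $l\ge0$, the absolute values of the $l$th derivatives of $(1+\cos u)/2$ and $(1-\cos u)/2$ add up to at most one. Hence $F_\sigma$ is admissible.

Place the last particle at the origin. The functions $F_\sigma\circ t$ then take arbitrary values $\pm1$ at $2^q$ points. Since $\eps\le1/2$, Lemma~\ref{lem:vc} applies with $n=2^q$. This proves the claim when $\eps\ge c_2d^{-2}$, for any fixed $c_2>0$.

For smaller $\eps$, use \eqref{eq:twoscale}, with a separate choice of signs in \eqref{eq:Fsigma} for each $B'$. Placing the last particle at a maximum of $\varphi_{B'}$ shows that
\begin{equation}\label{eq:shatter}
\Ks(A)\text{ takes arbitrary values }\pm\tau_{m'}/d\text{ on a set of }n=2^qm'^s/2\text{ points.}
\end{equation}
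For each such point $\vx$, let $\vx'$ be obtained by moving the last particle to the centre of its cube $B'$. Then $f(\vx')=0$ and $|\vx-\vx'|_1\le s/m'$. If $\|f-\Phi\|_{W^{k,\infty}}\le\eps$, it follows that
\[
|\Phi(\vx)-\Phi(\vx')-f(\vx)|\le2s\eps\,m'^{-k}.
\]
Since $\tau_{m'}/d\ge c_0d^{-2}m'^{-r}$, the sign of $\Phi(\vx)-\Phi(\vx')$ is that of $f(\vx)$ provided $m'^{\,r-k}<c_0/(2sd^2\eps)$. For $\eps<c_2d^{-2}$ with $c_2$ small, this allows an even $m'\ge c(d^2\eps)^{-1/(r-k)}$. Lemma~\ref{lem:vc} completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:variants}]
Without symmetry, form $q\ge cAd-1$ disjoint groups of $\lceil\pi/\tau_2\rceil$ particles, and fix a cube $B\subset Q$ of side $1/2$. Let $t_l$ be the sum of $\tau_2\varphi_B(x_i)$ over the $l$th group. Each particle again affects only one coordinate of $t$, so $F_\sigma\circ t\in\mathcal K^r(A)$. Lemma~\ref{lem:vc} applies with $n=2^q$.

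For zero boundary values, carry out the preceding proof in the cube $Q'=[1/4,3/4]^s$, and multiply by $\prod_i\kappa(x_i)$. Here $0\le\kappa\le1$ is smooth, equals one near $Q'$ and vanishes on $\partial Q$. For each particle, at most one of the two factors has nonzero derivatives. The product therefore lies in $\Ks(A)$ as soon as $A$ bounds the derivatives of $\kappa$ of orders $1,\dots,r$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:iso}]
Let $m=\lfloor\min\{d^{1/s},c_3(d/\eps)^{1/r}\}\rfloor$, with $c_3$ small. If $m=0$ the claim is trivial. Otherwise tile all of $Q$ by $q=m^s\le d$ cubes, and let $b=\lfloor d/q\rfloor$. By \eqref{eq:gv}, choose $V\subset\{\pm1\}^q$ with $|V|\ge e^{q/8}$ and mutual distances at least $q/4$. Fix a smooth $G:\R\to[0,1]$ that vanishes on $(-\infty,7/8]$ and has $G(1)=1$. For signs $(\sigma_v)_{v\in V}$, define
\[
S_v(\vx)=\frac1q\sum_Bv_B\sin\Bigl(\frac\pi{2b}\sum_i\varphi_B(x_i)\Bigr),\qquad f_\sigma=2\eps\sum_{v\in V}\sigma_vG(S_v).
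\]
For $v\ne v'$ we have $S_v+S_{v'}\le|v+v'|_1/q\le3/2$. So the functions $G(S_v)$ have disjoint supports, and $|f_\sigma|\le1$.

For $1\le|\va|\le r$, a cube $B$ contributes to $D^{\va}S_v$ only if it contains all the differentiated particles in its interior. At most one cube does so, and hence $|D^{\va}S_v|\le Cm^{|\va|}/(qb)\le Cm^{|\va|}/d$. By the chain rule, $|D^{\va}f_\sigma|\le C\eps m^r/d\le1$. Thus $f_\sigma\in\Cs$.

Given $v\in V$, put $b$ particles at a point where $\varphi_B=v_B$, for every $B$, and put the remaining particles at the origin. At this configuration $S_v=1$ and $f_\sigma=2\eps\sigma_v$. Lemma~\ref{lem:vc} gives $CW^2\log(2d)\ge e^{q/8}$, which implies the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{sec:learn}

For product measures we need a smaller approximation space. Its construction combines sparse grids \cite{bg} with the counting of symmetrized tensor products, as in \cite{bachmayr,lu,weimar}. Here the weights are adapted to $A^2d$.

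\begin{proposition}\label{prop:L2}
For $0<\eps\le1/2$, there is a space $V$ of symmetric piecewise polynomials with
\[
\dim V\le d^Ce^{CK_2}\eps^{-s/r-\eta}
\]
such that every $f\in\Ks(A)$ is within $\eps$ of $V$ in $L^2(\mu_0^{\otimes d})$, for every probability measure $\mu_0$ on $Q$.
\end{proposition}

\begin{proof}
Let $V_j$ be the space of piecewise polynomials of degree less than $r$ on the dyadic partition of $Q$ of mesh $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$ in $L^2(\mu_0)$, with $\Pi_{-1}=0$. These projections increase to the identity. For $\vl\in\mathbb N_0^d$, put
\[
f_{\vl}=\bigotimes_i(\Pi_{l_i}-\Pi_{l_i-1})f .
\]
If $T_j$ denotes piecewise Taylor approximation in $V_j$, then $\mathrm{Id}-\Pi_j=(\mathrm{Id}-\Pi_j)(\mathrm{Id}-T_j)$. The functional $g\mapsto(g-T_jg)(x)$ has norm at most $CA2^{-jr}$ in $\D$. By orthogonality and \eqref{eq:bracket},
\begin{equation}\label{eq:orthant}
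\sum_{\vl\ge\vj}\|f_{\vl}\|_{L^2}^2=\Bigl\|\bigotimes_i(\mathrm{Id}-\Pi_{j_i-1})f\Bigr\|_{L^2}^2\le\prod_{i:\,j_i\ge1}CA^24^{-rj_i}.
\end{equation}

Let $J\ge0$ be the least integer with $2^{Js}\ge K_2$. Then $A^2d\,4^{-rJ}\le K_2$ and $2^{Js}\le C(1+K_2)$. Choose $0<\rho<r$ and $\vartheta$ with $2\rho\vartheta>s$ and $2\vartheta\le s/r+\eta$. Define increasing weights by
\[
\omega_0=1,\qquad\omega_j=1+4^{(r+1)(j-J)}\quad(1\le j\le J),\qquad\omega_j=1+4^{\rho(j-J)}\quad(j>J).
\]
Since $\omega_l\le1+\sum_{j=1}^l(\omega_j-1)$, the bound \eqref{eq:orthant} gives
\[
\sum_{\vl}\|f_{\vl}\|_{L^2}^2\prod_i\omega_{l_i}\le\Bigl(1+CA^2\sum_{j\ge1}(\omega_j-1)4^{-rj}\Bigr)^d\le(1+CA^24^{-rJ})^d\le e^{C_2K_2}.
\]
Let $T=e^{C_2K_2}\eps^{-2}$ and $I=\{\vl:\prod_i\omega_{l_i}\le T\}$. Then $\sum_{\vl\in I}f_{\vl}$ is within $\eps$ of $f$, and symmetrizing it does not increase the error. So the symmetric part $V$ of $\sum_{\vl\in I}\bigotimes_iV_{l_i}$ has the approximation property. It does not depend on $\mu_0$.

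Choose a hierarchical basis of $\bigcup_jV_j$, with at most $C2^{js}$ elements of level $j$. The set $I$ is downward closed and permutation invariant. Hence $V$ is spanned by the symmetrized products of $d$ basis elements whose levels lie in $I$. Such a product is determined by the multiplicities of its factors. There are at most $d^C$ choices of multiplicities at level zero, so
\[
\dim V\le d^C\,T^\vartheta\prod_{j\ge1}(1-\omega_j^{-\vartheta})^{-C2^{js}}.
\]
The quantity $-\log(1-\omega_j^{-\vartheta})$ is at most $C(1+J-j)$ for $j\le J$, and at most $C4^{-\rho\vartheta(j-J)}$ for $j>J$. The product is therefore at most $\exp(C2^{Js})$.
\end{proof}

\begin{lemma}\label{lem:fano}
Let $\mu\in\mathcal P$, and let $\Sigma\subset\{\pm1\}^n$ satisfy $|\Sigma|\ge1.98^n$. Suppose that functions $f_\sigma\in\Ks(A)$, $\sigma\in\Sigma$, satisfy
\[
c\,\delta^2\,\frac{|\sigma-\sigma'|_1}n\le\|f_\sigma-f_{\sigma'}\|^2_{L^2(\mu)}\le C\,\delta^2\,\frac{|\sigma-\sigma'|_1}n .
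\]
Then $\mathcal E_M(\mathcal P)\ge c\min\{\delta^2,n/M\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:gv}, select at least $e^{n/10}$ elements of $\Sigma$ at mutual Hamming distance at least $n/4$. Let $\theta^2=\min\{1/4,c_4n/(M\delta^2)\}$. Consider responses $Y\in\{\pm1\}$ with conditional mean $\theta f_\sigma(X)$. The functions $\theta f_\sigma$ lie in $\Ks(A)$ and have squared distances at least $c\theta^2\delta^2$. The Kullback--Leibler divergences between the laws of the samples are at most $CM\theta^2\delta^2\le Cc_4n$. For small $c_4$, Fano's inequality gives $\mathcal E_M(\mathcal P)\ge c\theta^2\delta^2$; when $n$ is bounded, use the two-point inequality instead. See \cite[Chapter 2]{tsybakov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{Upper bounds.} By \cite[Theorem 11.3]{gyorfi}, the least squares estimator over a linear space $V$, truncated to $[-1,1]$, has risk at most
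\[
C\,\frac{(1+\log M)\dim V}{M}+8\inf_{g\in V}\|f-g\|_{L^2(\mu)}^2 .
\]
Take $V$ from Theorem~\ref{thm:korobov}(i) with $k=0$, or from Proposition~\ref{prop:L2}, and choose $\eps=\frac12M^{-r/(2r+s)}$.

\emph{Lower bounds.} For every even $m'\ge2$, we shall verify the hypothesis of Lemma~\ref{lem:fano} with
\begin{equation}\label{eq:goal}
n\ge c\,e^{c_5K_i}m'^s,\qquad\delta\ge d^{-C}m'^{-r}.
\end{equation}
Taking the least even $m'$ with $m'^{\,2r+s}\ge Me^{-c_5K_i}$ then gives $\mathcal E_M(\mathcal P_i)\ge d^{-C}m'^{-2r}$, which is the claim. For $i=1$, \eqref{eq:goal} follows from \eqref{eq:shatter}, with $\mu$ uniform on the $n$ points.

Now let $i=2$, and let $\mu$ be Lebesgue measure. In the notation of Section~\ref{sec:lower}, choose the largest even $m$ with
\[
(d-1)\,m^{-s}\tau_m^2\|\varphi\|_{L^2}^2\ge48,
\]
and take $q=0$ if there is none. Then $cK_2-C\le q\le Cd$.

Suppose first that $q\ge1$, and regard $t$ as a function of $d-1$ particles. Let $\xi\in\mathbb Z^q$ have $|\xi|_\infty\le4$ and $|\xi|_0$ nonzero entries. Since $\varphi$ is odd and $1-\cos u\ge u^2/4$ for $|u|\le1$,
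\[
\int_{Q^{d-1}}e^{\mathrm i\xi\cdot t}=\Bigl(1-m^{-s}\sum_{B\in\mathcal B}\int_Q\bigl(1-\cos(\xi_B\tau_m\varphi)\bigr)\Bigr)^{d-1}\in\bigl[0,e^{-12|\xi|_0}\bigr].
\]
By \eqref{eq:gv}, choose $\Xi\subset\{1,2\}^q$ with $N=|\Xi|\ge e^{q/8}$ and mutual Hamming distances at least $q/4$. The Gram matrix of the functions $\sqrt2\cos(\xi\cdot t)$, $\xi\in\Xi$, in $L^2(Q^{d-1})$ differs from the identity by at most $2e^{-3q}$ in each entry. Since $N\le2^q$, its eigenvalues lie in $[1/2,2]$.

For $\sigma\in\{\pm1\}^\Xi$, put
\[
H_\sigma(t)=\frac1{C_3q\sqrt N}\sum_{\xi\in\Xi}\sigma_\xi\cos(\xi\cdot t).
\]
We bound these functions by the Salem--Zygmund argument \cite[Chapter 6]{kahane}. Bernstein's inequality gives $\|\partial^\nu H_\sigma\|_\infty\le2^{|\nu|}\|H_\sigma\|_\infty$. Hence $\|H_\sigma\|_\infty$ is at most twice the maximum of $|H_\sigma|$ on a $1/(4q)$-net of the torus in the $\ell^\infty$ metric, which has at most $(Cq)^q$ points. For random signs, Hoeffding's inequality gives $\mathbb P(|H_\sigma(t)|>1/2)\le2e^{-C_3^2q^2/8}$ at each point. For large $C_3$, the function $H_\sigma$ is therefore admissible for at least $0.99\cdot2^N$ sign vectors. If $q=0$, we take $N=1$ and $H_{\pm1}=\pm1$.

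Insert an admissible $H_{\sigma(B')}$ into \eqref{eq:twoscale} for each $B'\in\mathcal B'$. This gives functions $f_\sigma\in\Ks(A)$ indexed by at least $1.98^n$ sign arrays of length $n=Nm'^s/2$. When the square of $f_\sigma-f_{\sigma'}$ is integrated, all cross terms vanish. Indeed, the $\varphi_{B'}$ have disjoint supports and integral zero, and $t(\vx)$ does not depend on $x_i$ while $x_i\in B'$. Therefore
\[
\|f_\sigma-f_{\sigma'}\|_{L^2(\Omega)}^2=\frac{\tau_{m'}^2\|\varphi\|_{L^2}^2}{d\,m'^s}\sum_{B'\in\mathcal B'}\bigl\|(H_{\sigma(B')}-H_{\sigma'(B')})\circ t\bigr\|_{L^2(Q^{d-1})}^2\asymp\frac{\tau_{m'}^2}{d(1+q)^2}\cdot\frac{|\sigma-\sigma'|_1}{n}.
\]
Since $A\ge1/d$ and $q\le Cd$, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
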